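\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mrdam}{\textsf{MrDAM}}
\newcommand{\drdam}{\textsf{DrDAM}}

\title{Dense Associative Memory with Random Features:\\
A Short Proof of the Divergence Bound}
\author{Claude}
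\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Dense Associative Memory can be held in a fixed number of weights by
replacing its kernel with random features. Hoover et al.\ (2024) bounded the
distance between the exact and the approximate retrieval dynamics. We give a
short proof of their bound, for every step size, built on one identity for
weighted averages and a telescoping sum. For step sizes at most one, the same
lines give a smaller bound that is uniform in the number of memories. We use
the update rule and the sign condition of the original proof. The printed
statement names a different update and omits the sign condition, and we show
by examples that both corrections are needed.
\end{abstract}

\section{Introduction}

A Hopfield network recalls a stored pattern by moving a query downhill on an
energy landscape \cite{hopfield}. Dense Associative Memories (DenseAMs) sharpen
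this landscape and can store many more patterns \cite{krotov,ramsauer}. For
memories $\bxi^1,\dots,\bxi^K\in\R^D$ and inverse temperature $\beta>0$, a
standard choice of energy is
\begin{equation}\label{eq:energy}
E(\bx)=-\frac1\beta\log\sum_{\mu=1}^K
\exp\Big(-\frac\beta2\|\bx-\bxi^\mu\|^2\Big).
\end{equation}
Evaluating it directly requires every memory. Hoover, Chau, Strobelt, Ram and
Krotov \cite{hoover} call this the \textbf{memory representation} (\mrdam).
They use random features to build a \textbf{distributed representation}
(\drdam), whose size does not depend on $K$. Their main result
\cite[Theorem~2]{hoover} bounds the divergence between the two networks after
$L$ steps of energy descent.

Their proof has four parts: a softmax stability lemma taken from the
literature, a Lipschitz estimate for $\nabla E$, a quotient estimate for the
error in the gradient, and an expansion of the resulting recursion into nested
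sums. It also leaves a step open. The quotient estimate involves the energy of
the current approximate iterate, and the proof substitutes the energy of the
initial query without justification. We ask: \emph{can the two networks be
compared directly, without any of these intermediate estimates?}

They can. Each network moves toward a weighted average of the memories. The
difference of two such averages is a single sum, linear in the difference of
the weights, and it does not matter whether the weights differ because of the
features or because the trajectories have separated. We can also arrange that
the only denominator belongs to the exact network, so the energy of the
approximate iterate never appears.

\paragraph{Contributions:}
\begin{itemize}
\item We prove the divergence bound of \cite{hoover}, with its constants and
for all step sizes, using no outside estimate (Theorem~\ref{thm:div}). The
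argument is in Appendix~\ref{app:proof}.
\item On the domain where the original lemmas are stated, the same argument
halves the prefactor and removes the factors $K$ and $L$ from the growth rate.
\item We show that the two corrections to the printed statement are necessary
(Section~\ref{sec:examples}). We also extend the argument, under further
hypotheses, to the update named in that statement
(Proposition~\ref{prop:other}).
\end{itemize}

The closest earlier work is \cite{hoover}, whose guarantee is summarized in the
tutorial \cite{tutorial}. The identity we use is not new. Centering a weighted
sum at one of the two averages is a standard device for self-normalized
importance sampling \cite{owen} and Boltzmann--Gibbs transformations
\cite{delmoral}. For $0/1$ weights it appears as the correction term of Qu and
Shi \cite[Eq.~(1)]{qu}, who compare clean and privatized retrieval in a
compactly supported DenseAM. Our summation is the usual discrete Gr\"onwall
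argument. The exact update is a damped mean shift step \cite{fukunaga}.
Villatoro \cite{villatoro} gives Hessian bounds and energy descent for step
sizes in $(0,2)$ for the related dot-product energy. Estimates of that kind
offer another route for small steps, but we need neither of them.

We know of no proof of the divergence bound other than the original one.

\section{Technical background}

All norms are Euclidean. The cube $\X=[0,1/\sqrt D]^D$ is convex and has
diameter $1$. Put
\[
k_\mu(\bu)=e^{-\frac\beta2\|\bu-\bxi^\mu\|^2},\qquad
Z(\bu)=\sum_\mu k_\mu(\bu)=e^{-\beta E(\bu)},\qquad
\mm(\bu)=\frac{\sum_\mu k_\mu(\bu)\,\bxi^\mu}{Z(\bu)}.
\]
Then $\nabla E(\bu)=\bu-\mm(\bu)$. With step size $\eta>0$ and query
$\bx^{(0)}=\bx$, \mrdam{} computes
\begin{equation}\label{eq:exact}
\bx^{(t+1)}=(1-\eta)\,\bx^{(t)}+\eta\,\mm(\bx^{(t)}).
\end{equation}

\subsection{Random Features for the Retrieval Update}

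Given a feature map $\bphi:\R^D\to\R^Y$, such as that of Rahimi and Recht
\cite{rahimi}, put
\[
\hat k_\mu(\bv)=\ip{\bphi(\sqrt\beta\,\bv)}{\bphi(\sqrt\beta\,\bxi^\mu)},\qquad
\hat Z(\bv)=\sum_\mu\hat k_\mu(\bv),\qquad
\hat\mm(\bv)=\frac{\sum_\mu\hat k_\mu(\bv)\,\bxi^\mu}{\hat Z(\bv)}.
\]
The sums over $\mu$ can be carried out in feature space in advance, so the
individual memories need not be kept. The approximate gradient analyzed in
\cite[Appendix~F.2]{hoover} is $\bv-\hat\mm(\bv)$. From the same query
$\hat\bx^{(0)}=\bx$, \drdam{} thus computes
\begin{equation}\label{eq:approx}
\hat\bx^{(t+1)}=(1-\eta)\,\hat\bx^{(t)}+\eta\,\hat\mm(\hat\bx^{(t)}).
\end{equation}
We call $\bx^{(t)}$ and $\hat\bx^{(t)}$, for $0\le t<L$, the \emph{layer
inputs}.

\section{Divergence of \drdam{} from \mrdam}

Write $\epsilon=C_1\sqrt{D/Y}$ for a constant $C_1>0$, and set
$b=\beta e^{\beta/2}$ and $B=1+2K\beta e^{\beta/2}$.

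\begin{theorem}\label{thm:div}
Assume the following.
\begin{itemize}
\item[(A1)] The memories and the query $\bx$ lie in $\X$.
\item[(A2)] $\big|e^{-\|\bz-\bz'\|^2/2}-\ip{\bphi(\bz)}{\bphi(\bz')}\big|
\le\epsilon$ for all $\bz,\bz'\in\R^D$.
\item[(A3)] At each approximate layer input, the weights $\hat k_\mu$ are
nonnegative and not all zero.
\end{itemize}
Then, for every $\eta>0$ and $L\ge1$,
\begin{equation}\label{eq:main}
\|\bx^{(L)}-\hat\bx^{(L)}\|\le
2\eta LK\epsilon\,e^{\beta E(\bx)}\sum_{j=0}^{L-1}(\eta LB)^j .
\end{equation}
If all layer inputs lie in $\X$, as they do whenever $\eta\le1$, then (A2) is
needed only for $\bz,\bz'\in\sqrt\beta\,\X$, and moreover
\begin{equation}\label{eq:sharp}
\|\bx^{(L)}-\hat\bx^{(L)}\|\le
\eta LK\epsilon\,e^{\beta E(\bx)}\big(1+\eta(1+b)\big)^{L-1}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:main} is the bound of \cite[Theorem~2]{hoover}, with its
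geometric sum written out. The setting is that of the original proof.
Assumption (A2) restores a missing minus sign and uses one constant $C_1$ for
all pairs of points, as that proof does. There are two substantive differences
from the printed statement.

First, that statement refers to the derivative of
$\hat E=-\beta^{-1}\log\hat Z$, whereas its proof uses \eqref{eq:approx}.
Second, it omits the sign condition, which is assumed in
\cite[Lemma~3]{hoover} and used at every approximate layer input. We record
this condition as (A3). It always holds for positive features
\cite{performer}. For $\eta\le1$ it holds for arbitrary features once the
kernel error on $\sqrt\beta\,\X$ is below $e^{-\beta/2}$, because
$k_\mu\ge e^{-\beta/2}$ on $\X$.

The second part of the theorem is the informative one. The lemmas of
\cite{hoover} are stated on $\X$, and the usual uniform guarantees for random
features hold on compact sets \cite{rahimi,sriperumbudur}. On all of $\R^D$,
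(A2) forces $\epsilon\ge1/2$, as the proof shows, and this settles the
trajectories that leave $\X$. The proof is in Appendix~\ref{app:proof}.

Since $Ke^{\beta E(\bx)}\le e^{\beta/2}$, the bound \eqref{eq:sharp} is uniform
in $K$. At a fixed total time $\tau=\eta L$ it is at most
$\tau\epsilon\,e^{\beta/2+\tau(1+b)}$ for every $L$, while \eqref{eq:main}
diverges with $L$ once $\tau B\ge1$. We also recover
\cite[Corollary~1]{hoover}.

\begin{corollary}
Assume (A1), (A3), and (A2) on $\sqrt\beta\,\X$. If $\eta=C_2/(LB)$ with
$0<C_2<1$, then
\[
\|\bx^{(L)}-\hat\bx^{(L)}\|\le
\frac{C_1C_2\,e^{\beta(E(\bx)-1/2)}}{\beta(1-C_2)}\sqrt{D/Y}.
\]
\end{corollary}

Indeed, $\eta<1$, the sum in \eqref{eq:main} is at most $1/(1-C_2)$, and
$2\eta LK\le C_2/b$.

The argument extends to other descent directions, with no sign condition. Let
$\bN=Z\,\nabla E=-\nabla Z/\beta$.

\begin{proposition}\label{prop:other}
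Replace \eqref{eq:approx} by
$\hat\bx^{(t+1)}=\hat\bx^{(t)}-\eta\,\hat\bg(\hat\bx^{(t)})$, where
$\hat\bg=\hat\bN/\hat Z$ for some vector field $\hat\bN$. Assume (A1), that all
layer inputs lie in $\X$, and that at each approximate layer input
\[
|\hat Z-Z|\le K\epsilon,\qquad \|\hat\bN-\bN\|\le K\epsilon,\qquad
\|\hat\bg\|\le M.
\]
Then \eqref{eq:sharp} holds with $\epsilon$ and $b$ multiplied by $1+M$. In
particular, $M=1$ gives \eqref{eq:main}. If $\delta=\epsilon e^{\beta/2}<1$,
the third condition follows from the first two with $M=(1+\delta)/(1-\delta)$.
\end{proposition}

The choice $\hat\bN=-\nabla\hat Z/\beta$ gives $\hat\bg=\nabla\hat E$, the
update named in the printed statement. The second condition then asks the
features to approximate the derivative of the kernel too, a question studied in
\cite{sriperumbudur}. The choice
$\hat\bN(\bv)=\sum_\mu\hat k_\mu(\bv)(\bv-\bxi^\mu)$ gives \eqref{eq:approx}
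with signed weights, and then the first two conditions follow from (A2) on
$\sqrt\beta\,\X$. The proof is in Appendix~\ref{app:other}.

\section{Evaluating the assumptions}\label{sec:examples}

The examples below are not used in the proofs. In all of them $D=\beta=1$, so
$\X=[0,1]$. The first two use the trigonometric features
$\bphi(z)=(\cos\omega z,\sin\omega z)$, which satisfy (A2) on $\R$ with
$\epsilon=2$. For $L=1$ the right side of \eqref{eq:main} is then at most
$4\sqrt e\,\eta<7\eta$.

\paragraph{Observation 1: The bound is false for the derivative of $\hat E$}
Take $K=1$, $\xi^1=0$, $x=1$ and $\omega=3/2$. The approximate kernel is
positive on $\X$, and $\hat E(v)=-\log\cos(3v/2)$. We have $E'(1)=1$ and
$\hat E'(1)=\frac32\tan\frac32>21$. One step of any size $\eta$ therefore
produces a divergence above $20\eta$.

\paragraph{Observation 2: The bound is false without the sign condition}
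Take $K=2$, $\xi^1=0$, $\xi^2=1$, $x=0$ and $\omega=3$. Then $m(0)>0$ and
$\hat m(0)=\cos3/(1+\cos3)<-98$, so one step produces a divergence above
$98\eta$. For large steps, positivity on $\X$ alone is also insufficient. With
$\omega=3/2$ the weights are positive on $\X$, but $\hat m$ has a pole at
$v^*=1/2+\pi/3$. As $\eta\to v^*/\hat m(0)$ we get $|\hat x^{(2)}|\to\infty$,
while $x^{(2)}$ and the right side of \eqref{eq:main} for $L=2$ stay bounded.

\paragraph{Observation 3: For large steps, accuracy at the visited points is
not enough}
Keep $\xi^1=0$, $\xi^2=1$ and $x=0$. Let $L=2$, let $\eta$ be large, and put
$v=\eta\,m(0)$. In the Gaussian Gram matrix of the points $0,1,v$, replace the
two entries for the pair $\{1,v\}$ by zero. The result is diagonally dominant,
so it is the Gram matrix of three feature vectors in $\R^3$. These satisfy
(A3), and they satisfy (A2) on the three points with
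$\epsilon=e^{-(v-1)^2/2}$. Both networks first move to $v$, where
$\hat m(v)=0$ and $m(v)\ge1/2$. The divergence after two steps is at least
$\eta/2$, while the right side of \eqref{eq:main} is
$O(\eta^2\epsilon)\to0$ as $\eta\to\infty$.

\section{Conclusion}

The divergence bound for random-feature DenseAMs comes from comparing two
weighted averages. Centering at the approximate average and normalizing by the
exact weights treats feature error and trajectory error in one sum. This
shortens the proof, closes its open step, and improves the bound on the domain
of the original lemmas.

\appendix

\section{Limitations}

(i)~Like the original theorem, our results are deterministic statements about a
feature map of given accuracy. We do not estimate the probability that a random
map has this accuracy. (ii)~For the derivative of $\hat E$,
Proposition~\ref{prop:other} needs hypotheses beyond (A1) and (A2), and
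Observation~1 shows that some such addition is unavoidable. (iii)~We have not
optimized the dependence on $\beta$.

\section{Detailed Proofs and Discussions}

\subsection{Proof of Theorem~\ref{thm:div}}\label{app:proof}

\begin{lemma}\label{lem:step}
Let the memories and $\bu,\bv$ lie in $\X$. Then
\begin{equation}\label{eq:weights}
\sum_\mu|k_\mu(\bu)-k_\mu(\bv)|\le b\,Z(\bu)\,\|\bu-\bv\|.
\end{equation}
If the weights $\hat k_\mu(\bv)$ are nonnegative, not all zero, and within
$\epsilon$ of $k_\mu(\bv)$, then
\begin{equation}\label{eq:step}
\|\mm(\bu)-\hat\mm(\bv)\|\le b\,\|\bu-\bv\|+K\epsilon/Z(\bu).
\end{equation}
\end{lemma}

\begin{proof}
On $\X$ we have $\|\nabla k_\mu\|\le\beta$ and $k_\mu\ge e^{-\beta/2}$. Hence
$|k_\mu(\bu)-k_\mu(\bv)|\le\beta\|\bu-\bv\|\le b\,k_\mu(\bu)\|\bu-\bv\|$, which
sums to \eqref{eq:weights}. Next, since
$\sum_\mu\hat k_\mu(\bv)\big(\bxi^\mu-\hat\mm(\bv)\big)=0$,
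\begin{equation}\label{eq:identity}
Z(\bu)\big(\mm(\bu)-\hat\mm(\bv)\big)
=\sum_\mu\big(k_\mu(\bu)-\hat k_\mu(\bv)\big)\big(\bxi^\mu-\hat\mm(\bv)\big).
\end{equation}
The average $\hat\mm(\bv)$ lies in $\X$, so $\|\bxi^\mu-\hat\mm(\bv)\|\le1$. By
\eqref{eq:weights}, the right side has norm at most
$b\,Z(\bu)\|\bu-\bv\|+K\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
Put $\Delta_t=\|\bx^{(t)}-\hat\bx^{(t)}\|$, $a=1+\eta(1+b)$ and
$A=\eta K\epsilon/Z(\bx)$. At the layer inputs, $\mm$ and $\hat\mm$ are convex
combinations of the memories and so lie in $\X$. In particular, for $\eta\le1$
the iterates stay in $\X$.

\emph{Suppose that all layer inputs lie in $\X$.} An exact step has length at
most $\eta$, so \eqref{eq:weights} gives
$Z(\bx^{(t-1)})\le a\,Z(\bx^{(t)})$ for $1\le t<L$. Thus
$1/Z(\bx^{(t)})\le a^t/Z(\bx)$ for $0\le t<L$. Subtracting the two updates and
applying \eqref{eq:step},
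\begin{equation}\label{eq:rec}
\Delta_{t+1}\le|1-\eta|\,\Delta_t
+\eta\,\|\mm(\bx^{(t)})-\hat\mm(\hat\bx^{(t)})\|
\le a\,\Delta_t+A\,a^t .
\end{equation}
Divide by $a^{t+1}$ and sum over $t<L$, using $\Delta_0=0$. This gives
$\Delta_L\le LA\,a^{L-1}$, which is \eqref{eq:sharp}. It implies
\eqref{eq:main}, with a factor $2$ to spare, because
\begin{equation}\label{eq:binom}
a^{L-1}\le(1+\eta B)^{L-1}=\sum_{j<L}\binom{L-1}{j}(\eta B)^j
\le\sum_{j<L}(\eta LB)^j .
\end{equation}

\emph{Otherwise, use (A2) on all of $\R^D$.} Fix a unit vector $\mathbf e$. By
(A2) the sequence $\bphi(2^n\mathbf e)$ is bounded in $\R^Y$, so a subsequence
converges to some $\bp$. Applying (A2) to equal terms and to consecutive terms
of this subsequence gives $1-\epsilon\le\|\bp\|^2\le\epsilon$. Hence
$\epsilon\ge1/2$, and $\eta\le2A$ because $Z\le K$. Since
$\|\mm(\bx^{(t)})-\hat\mm(\hat\bx^{(t)})\|\le1$, the recursion \eqref{eq:rec}
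holds with $2A$ in place of $A$. The same summation and \eqref{eq:binom} give
\eqref{eq:main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:other}}\label{app:other}

\begin{proof}
Let $\bu=\bx^{(t)}$, $\bv=\hat\bx^{(t)}$ and $\bw=\bv-\hat\bg(\bv)$, so that
$\hat\bx^{(t+1)}=(1-\eta)\bv+\eta\bw$ and $\|\bxi^\mu-\bw\|\le1+M$. We have
$\sum_\mu k_\mu(\bv)(\bxi^\mu-\bw)=Z(\bv)\hat\bg(\bv)-\bN(\bv)$ and
$\hat\bN=\hat Z\hat\bg$. In place of \eqref{eq:identity} we therefore get
\[
Z(\bu)\big(\mm(\bu)-\bw\big)
=\sum_\mu\big(k_\mu(\bu)-k_\mu(\bv)\big)(\bxi^\mu-\bw)
+(\hat\bN-\bN)(\bv)-(\hat Z-Z)(\bv)\,\hat\bg(\bv).
\]
By \eqref{eq:weights} and the hypotheses,
$\|\mm(\bu)-\bw\|\le(1+M)\big(b\|\bu-\bv\|+K\epsilon/Z(\bu)\big)$. The first
case of the proof of Theorem~\ref{thm:div} now applies with $b$ and $\epsilon$
multiplied by $1+M$. For $M=1$, \eqref{eq:binom} still holds because
$1+2b\le B$, and we obtain \eqref{eq:main}.

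Finally, on $\X$ we have $\|\bN\|\le Z$ and $K\epsilon\le\delta Z$. If
$\delta<1$, the first two conditions give $\hat Z\ge(1-\delta)Z>0$ and
$\|\hat\bN\|\le(1+\delta)Z$, which is the last claim.
\end{proof}

\end{document}
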